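# THE EVALUATION COMPLEXITY OF SECANT–LIKE METHODS UNDER AUBIN CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of $F$ and of its divided differences needed to halve the residual of $0\in F(x)+G(x)$ in Hilbert space. Here $G$ is known, $F$ is $d$–Lipschitz, and the possibly multivalued map $(F+G)^{-1}$ is globally Aubin continuous with modulus $M$. Damped Newton methods need $O(h)$ evaluations, where $h$ is the Kantorovich number. For every fixed bound $\kappa>1$ on $Md$, we prove that the optimal dimension–independent expected number, over randomized methods confined to a bounded region, is $h\exp(-\Theta(\sqrt{\ln h}))$ as $h\to\infty$. For $\kappa\ge2$ the exponent has exact order $\sqrt{\ln h}/\kappa$. The upper bound is attained by a secant–like method with random extrapolation. The lower bound holds for one smooth inequality on the nonnegative orthant and, if $\kappa>2$, for one smooth equation. If $Md<1$ and $G$ has a closed convex graph, the cost is independent of $h$.

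**MSC 2020.** 65K10, 65Y20, 49J53, 49M15.

**Key words.** Generalized equation, Aubin continuity, secant–like method, divided difference, oracle complexity.

## 1. INTRODUCTION

Let $X$ be a Hilbert space, $Y$ a Banach space, $F:X\to Y$ a Lipschitz function and $G:X\rightrightarrows Y$ a set–valued map with closed graph. We study the generalized equation [13]

$$0\in F(x)+G(x).\tag{1}$$

Argyros and Hilout [1], refining [6], analyzed the iteration

$$y_k=\beta x_k+(1-\beta)x_{k-1},\qquad 0\in F(x_k)+[y_k,x_k;F](x_{k+1}-x_k)+G(x_{k+1}),\tag{2}$$

where $\beta\in[0,1)$ and the divided difference is a bounded linear operator with $[x,y;F](y-x)=F(y)-F(x)$. They assume that $(F+G)^{-1}$ is Aubin continuous with modulus $M$, and that the divided differences vary little and are bounded by $d$, with $Md<1$. Their aim is a better ratio and a larger radius of convergence. Two questions arise. Is the condition $Md<1$, which excludes all ordinary equations, only an artifact? And what is the best that any method can do from a starting point far outside the radius of convergence?

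The remoteness of the starting point is measured by the Kantorovich number $h$. For equations with a uniformly surjective Lipschitz derivative, the methods of Nesterov [11] and of Polyak and Tremba [12] reach fast local convergence in $O(h)$ steps. The lower bounds of Carmon, Duchi, Hinder and Sidford [3] for stationary points use functions whose gradient bound grows with the number of steps, so they do not keep $Md$ bounded. Kornowski and Shamir [7] prove hardness for Lipschitz functions with no bound on smoothness. Yudin and Gasnikov [15] recently obtained lower bounds for Gauss–Newton type methods whose iterates gain one coordinate per call. We know of no earlier determination of the dependence on $h$ when $Md$ is bounded.

We show that this dependence is not linear, and that no power of $h$ can be saved. If $Md\le\kappa$, the optimal expected number $N$ of evaluations needed to halve the residual satisfies

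$$c\,\frac{\sqrt{\ln h}}{\kappa}\ \le\ \ln\frac hN\ \le\ C\,\frac{\kappa\sqrt{\ln h}}{(\kappa-1)^2}\qquad(\kappa>1,\ h\ge h_0(\kappa)),\tag{3}$$

with absolute constants $c,C>0$. The bounds are uniform in the dimension and concern randomized methods that stay in a bounded region. The lower bound on $N$ already holds for a polyhedral convex $G$. For convex $G$ and Hilbert $Y$, the cost is independent of $h$ when $Md<1$. In this class, therefore, the condition of [1] marks a jump from bounded to almost linear cost.

Section 2 fixes the assumptions. Section 3 gives the methods and their analysis. Section 4 proves the lower bound and ends with some remarks.

## 2. PRELIMINARIES AND ASSUMPTIONS

We write $B_r(x)$ for the closed ball and put

$$S=(F+G)^{-1},\qquad R(x)=M\operatorname{dist}(0,F(x)+G(x)).$$

We use the following assumptions.

$(\mathcal H1)$ $F$ is Lipschitz with constant $d$.

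$(\mathcal H2)$ $S(v)\subset S(v')+M\|v-v'\|B_1(0)$ for all $v,v'\in Y$.

$(\mathcal H3)$ There is $\rho>0$ such that $\|[x,x';F]-[w,x;F]\|\le1/(5M)$ for all $x$ and all $w,x'\in B_\rho(x)\setminus\{x\}$.

Condition $(\mathcal H2)$ is the global form of Aubin continuity [5]. Condition $(\mathcal H3)$ does not require differentiability. The *Kantorovich number* of a starting point $x_0$ with $R(x_0)<\infty$ is $h=R(x_0)/\rho$.

If $F'$ is $\lambda$–Lipschitz, the mean value differences $\int_0^1F'(x+t(y-x))\,dt$ satisfy $(\mathcal H3)$ with $\rho=1/(10M\lambda)$. For an equation, $h$ is then the classical quantity $10M^2\lambda\|F(x_0)\|$.

Moving an element of $F(x)+G(x)$ towards $0$ and using $(\mathcal H2)$, we get

$$\inf_{x'\in B_t(x)}R(x')\le(R(x)-t)^+\qquad\text{whenever }R(x)<\infty.\tag{4}$$

A method knows $G,x_0,M,d,\rho$, and computations with $G$ are free. An *evaluation* returns $F(x)$ and one divided difference $[w,x;F]$. For the lower bound we allow more.

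**Definition 1.** *A query in $\mathbb R^n$ names two points $w,x$. Its answer is the germ of $F$ along the coordinate box with opposite corners $w$ and $x$. A deterministic method chooses each query as a function of the earlier answers, and a randomized method is a random choice of a deterministic one. An output counts as a named point.*

A query thus gives values, all existing derivatives, mean value and coordinatewise divided differences, and exact line searches.

We need the regularization of Lasry and Lions [8].

**Lemma 1.** *Let $g:\mathbb R^K\to\mathbb R$ be $\lambda$–Lipschitz and $t>0$. Then*

$$g_t(x)=\max_{\|v\|\le\lambda t}\ \min_{\|w\|\le2\lambda t}\Big\{g(x+v+w)+\frac{\|w\|^2}{4t}-\frac{\|v\|^2}{2t}\Big\}\tag{5}$$

*has a $(1/t)$–Lipschitz gradient, and $|g_t-g|\le\lambda^2t$.*

The restrictions on $v,w$ do not change the extrema. The formula is therefore local, and the boundedness of $g$ assumed in [8] is immaterial.

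## 3. CONVERGENCE STUDY

**Theorem 1.** *Assume $(\mathcal H1)$–$(\mathcal H3)$, with $Md\le\kappa$, $\kappa\ge1$ and $h\ge1$. For every $\eta\in(0,1)$, the randomized method described below finds $x$ with $R(x)\le\eta R(x_0)$ in an expected number of evaluations at most*

$$C\,h\exp\Big(-\frac{\sqrt{\ln h}}{14\kappa}\Big)+\log_2\frac1\eta,$$

*where $C$ is an absolute constant. All evaluations take place in $B_{18R(x_0)}(x_0)$. If the method is not stopped, its accepted points converge almost surely to a solution of* (1).

A *state* is a pair $(x,u)$ with $R(x)\le u<\infty$. The basic step is a trust region form of (2).

**Secant step of radius $t\le\min\{\rho,u\}$.** Pick $w\in B_t(x)\setminus\{x\}$. Choose $x^+\in B_t(x)$ which minimizes

$$x'\mapsto M\operatorname{dist}\big(0,F(x)+[w,x;F](x'-x)+G(x')\big)$$

to within $t/10$, and return $(x^+,u-t/2)$.

By $(\mathcal H3)$, this function differs from $R$ by at most $t/5$ on the ball. Hence (4) gives $R(x^+)\le(R(x)-t)^++t/2\le u-t/2$, so the output is a state.

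Fix $q\in(0,1/2]$ and put $T_\ell=2^\ell\rho$. The procedure $\mathcal A_\ell$ takes a state $(x,u)$ with $u\ge T_\ell$ and returns a state $(x',u')$ with

$$\|x'-x\|\le T_\ell,\qquad u'\ge u-T_\ell.\tag{6}$$

We measure the quality of such a move by

$$E_\ell=\frac{u'-u}{T_\ell}+\frac{\|x'-x\|^2}{4T_\ell^2}.$$

The procedure $\mathcal A_0$ is the secant step of radius $\rho$. The procedure $\mathcal A_{\ell+1}$ first computes $(x_1,u_1)=\mathcal A_\ell(x,u)$ and then tosses an independent coin.

- With probability $1-q$, it returns $\mathcal A_\ell(x_1,u_1)$.
- With probability $q$, it evaluates $F$ at $\tilde x=2x_1-x$. It then returns a pair minimizing $E_{\ell+1}$ to within $q\kappa^2$, subject to (6) at level $\ell+1$ and
$$u'\ge M\operatorname{dist}(0,F(\tilde x)+G(x'))+\kappa\|x'-\tilde x\|.\tag{7}$$

By $(\mathcal H1)$, every pair satisfying (7) is a state. The point $\tilde x$ is the node $y_k$ of (2) with $\beta=2$.

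**Proposition 1.** *The procedure $\mathcal A_\ell$ is well defined. From every state with $u\ge T_\ell$, its output satisfies*

$$\mathbb E E_\ell\le-\tfrac14+5\ell q^2\kappa^2,$$

*and its expected number of evaluations is at most $2(2-q)^\ell$.*

*Proof.* For $\ell=0$ we have $E_0\le-\frac12+\frac14$. Assume the assertions at level $\ell$.

For the analysis, generate $(x_2,u_2)=\mathcal A_\ell(x_1,u_1)$ independently of the coin, whether or not the method computes it. This call is allowed because $u_1\ge T_\ell$. Let $E'$ and $E''$ be the qualities of the two moves of level $\ell$, and put $\Delta=\|x_2-\tilde x\|/T_\ell$. By the parallelogram law, the move from $(x,u)$ to $(x_2,u_2)$ has quality

$$\tfrac12(E'+E'')-\Delta^2/16.$$

By $(\mathcal H1)$, the pair $(x_2,u_2+2\kappa\|x_2-\tilde x\|)$ satisfies (6) and (7). So the extrapolation problem is feasible, and the quality of its output exceeds that of $(x_2,u_2)$ by at most $\kappa\Delta+q\kappa^2$. Averaging over the coin,

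$$\mathbb EE_{\ell+1}\le\mathbb E\Big[\frac{E'+E''}2-\frac{\Delta^2}{16}+q\kappa\Delta\Big]+q^2\kappa^2\le\mathbb E\,\frac{E'+E''}2+5q^2\kappa^2.$$

The induction hypothesis applies to $E'$ and, conditionally on $(x_1,u_1)$, to $E''$.

Finally, the worst expected costs satisfy $N_0=1$ and $N_{\ell+1}\le(2-q)N_\ell+q$. Since $q\le1/2$, this gives $N_{\ell+1}+1\le(2-q)(N_\ell+1)$. □

The proposition uses the principle that a Lipschitz path in Hilbert space is nearly straight at most scales; compare [2]. Here bending gains $\Delta^2/16$, while extrapolation loses only about $q\kappa\Delta$ on average.

*Proof of Theorem 1.* Start from $(x_0,R(x_0))$. While $u\ge2\rho$, put

$$L=\lfloor\log_2(u/\rho)\rfloor,\qquad q=\frac1{7\kappa\sqrt L},$$

and call $\mathcal A_L$. Accept its output if $u'\le u-T_L/16$. Otherwise repeat the call from the old state.

The variable $D=(u-u')/T_L$ satisfies $D\le1$ and $\mathbb ED\ge\frac14-\frac5{49}>\frac18$. So each call is accepted with probability at least $1/16$. After at most 16 acceptances, $L$ decreases. Since $(2-q)^L\le2^Le^{-qL/2}$, the expected cost of this phase is at most

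$$512\sum_{1\le L\le\log_2h}2^L\exp\Big(-\frac{\sqrt L}{14\kappa}\Big).$$

Consecutive terms have ratio at least $2e^{-1/14}>1$, so the sum has the stated order.

Once $u<2\rho$, take secant steps of radius $\min\{\rho,u\}$. After two steps $u\le\rho$, and each further step halves $u$.

Every accepted move has length at most 16 times the decrease of $u$. Every evaluation lies within distance $2u$ of the current accepted point. This gives the stated ball and shows that the accepted points form a Cauchy sequence. Its limit solves (1), because $u\to0$ and the graph of $G$ is closed. □

Below the value $Md=1$, a convex problem requires neither $(\mathcal H3)$ nor divided differences.

**Theorem 2.** *Let $Y$ be a Hilbert space, let $\operatorname{gph}G$ be closed and convex, and assume $(\mathcal H1)$ and $(\mathcal H2)$ with $Md<1$. Put $\sigma=(1-M^2d^2)/8$. Let $\Pi$ be the projection onto $\operatorname{gph}G$ for the norm $\|(x,g)\|_*^2=\|x\|^2/M^2+\sigma\|g\|^2$. From any $(x_0,g_0)\in\operatorname{gph}G$, the iteration*

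$$(x_{k+1},g_{k+1})=\Pi\big(x_k,\tfrac12(g_k-F(x_k))\big)$$

*satisfies*

$$\|F(x_{k+1})+g_{k+1}\|^2\le(1-2\sigma^2)\|F(x_k)+g_k\|^2,$$

*and $(x_k)$ converges to a solution of* (1).

*Proof.* Consider one step from $(x,g)$ to $(x^+,g^+)$, with residuals $y=F(x)+g\ne0$ and $y^+=F(x^+)+g^+$. Put

$$v=y/\|y\|,\qquad\tau=\sigma\|y\|/2,\qquad D=\|(x^+-x,g^+-g)\|_*.$$

The new pair minimizes $\langle v,g'\rangle+\|(x'-x,g'-g)\|_*^2/(2\tau)$ over $(x',g')\in\operatorname{gph}G$.

By $(\mathcal H2)$, there is $(x',g')\in\operatorname{gph}G$ with $F(x')+g'=y-\tau v$ and $\|x'-x\|\le M\tau$. Then $\|g'-g\|\le2\tau$, and strong convexity gives

$$\langle v,g^+\rangle+\frac{D^2}{2\tau}+\frac{\|x^+-x'\|^2}{2\tau M^2}\le\langle v,g'\rangle+\frac{(1+4\sigma)\tau}2.$$

Add the inequality

$$\langle v,F(x^+)-F(x')\rangle\le\frac{M^2d^2\tau}2+\frac{\|x^+-x'\|^2}{2\tau M^2}.$$

We obtain $\langle v,y^+-y\rangle\le-2\sigma\tau-D^2/(2\tau)$. Also $\|y^+-y\|^2\le2D^2/\sigma$. Expanding $\|y^+\|^2$ gives the estimate. Since $D\le\sqrt\sigma\,\|y\|/2$, the steps are summable, and the limit solves (1). □

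## 4. LOWER BOUND

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\kappa>1$, $h\ge h_0(\kappa)$ and $b\ge1$. Let $n$ be large enough in terms of $\kappa,h,b$, and let $x_0=0\in\mathbb R^n$. Consider either of the settings*

(a) *$G(x)=[0,\infty)$ for $x\in\mathbb R^n_+$ and $G(x)=\emptyset$ otherwise, with $Md\le\kappa$;*

(b) *$G\equiv\{0\}$, with $Md\le2\kappa$.*

*Take any randomized method which names only points of $B_{bR(x_0)}(x_0)$. Then there is $F:\mathbb R^n\to\mathbb R$ with Lipschitz gradient, satisfying $(\mathcal H1)$–$(\mathcal H3)$ for the mean value differences and with Kantorovich number at most $h$, for which the following holds. With probability at least $1/2$, every point $x$ named in the first*

$$h\exp\Big(-\frac{C\kappa}{(\kappa-1)^2}\sqrt{\ln h}\Big)$$

*queries has $R(x)>R(x_0)/2$.*

We need a function which reveals one coordinate at a time, grows slowly with the number of revealed coordinates, and has a gradient of almost constant length. We start from a function $\Psi$ which is steep and almost convex, and take its Lipschitz envelope [14, Chapter 9]. Steepness bounds the gradients of the envelope from below. Almost convexity prevents cancellation between gradients at its kinks.

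Fix the parameters

$$\varepsilon=\frac{\kappa-1}{2\kappa},\quad\gamma=\frac{\varepsilon^2}{49},\quad\Lambda=\frac{54}\gamma,\quad\nu=\frac\varepsilon{20},\quad\delta=\frac{\gamma\nu}{100},$$

$$W=\frac{15\Lambda\sqrt{\ln h}}\kappa,\qquad K=\lceil he^{-2W}\rceil+1,\qquad H=Ke^W.$$

Note that $(1+\varepsilon)/\kappa\le1-\varepsilon$. As $h\to\infty$ we have $H=o(h)$, so we may assume $8H/\nu\le h$. Vector inequalities, minima and positive parts are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

For $z\in\mathbb R^K_+$, put

$$r_j(z)=\Big(\sum_{i\ge j}z_i^2\Big)^{1/2},\qquad r_{K+1}=0,\qquad a_j(z)=r_j(z)-r_{j+1}(z)\in[0,z_j].$$

Let $\mathcal P=\{p\in\mathbb R^K:e^W\ge p_1\ge\dots\ge p_K=1\}$, and define

$$\Psi_p(z)=\sum_j\big[p_j+(W-\ln p_j)a_j(z)\big],\qquad\Psi(z)=\min_{p\in\mathcal P}\Psi_p(z).\tag{8}$$

Put $p_0=e^W$ and $m_j=\ln(p_{j-1}/p_j)\ge0$. Summation by parts gives

$$\Psi_p(z)=\sum_jp_j+\sum_jm_jr_j(z),\qquad\sum_jm_j=W.\tag{9}$$

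So each $\Psi_p$ is convex, and $\Psi$ is continuous, nonnegative and nondecreasing. Taking $p_1=\dots=p_{K-1}=e^W$ shows that

$$\Psi(z)\le2H\qquad\text{if }z_K=0.\tag{10}$$

**Lemma 2.** *If $p$ attains the minimum in* (8) *at $z$, and $0\le z'\le2z$, then*

$$\Psi(z')\ge\Psi_p(z')-54\|z'-z\|.$$

*Proof.* The first step is the argument behind the four point inequality of Csiszár and Tusnády [4]. Write $a_j=a_j(z)$ and $a_j'=a_j(z')$. Note that $a_j=0$ implies $a'_j=0$.

Let $p'\in\mathcal P$ and $t_j=p'_j/p_j$. Optimality of $p$ gives $\sum(1-a_j/p_j)(p'_j-p_j)\ge0$. Hence

$$\Psi_{p'}(z')-\Psi_p(z')\ge\sum_j\big[a_j(t_j-1)-a'_j\ln t_j\big]\ge-\sum_jI_j,$$

where $I_j=a'_j\ln(a'_j/a_j)-a'_j+a_j$, with $I_j=0$ if $a_j=0$.

It remains to show that $\sum I_j\le54s$, where $s=\|z'-z\|>0$. Put $\sigma_j=r_j(z)+r_{j+1}(z)$, and define $\sigma_j'$ in the same way from $z'$. Then

$$a_j=z_j^2/\sigma_j,\qquad a_j'=z_j'^2/\sigma_j',\qquad|\sigma_j-\sigma_j'|\le2s.$$

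First suppose $\sigma_j\ge4s$. Then $\sigma_j'\ge\sigma_j/2$, and therefore

$$|a_j'-a_j|\le\frac{6z_j|z_j'-z_j|+4sa_j}{\sigma_j},\qquad I_j\le\frac{(a'_j-a_j)^2}{a_j}\le\frac{72(z_j'-z_j)^2}{\sigma_j}+\frac{32s^2a_j}{\sigma_j^2}.$$

We have $\sigma_j\ge t$ for $t\in[r_{j+1}(z),r_j(z)]$, an interval of length $a_j$. So these indices contribute at most

$$18s+32s^2\int_0^\infty\max\{4s,t\}^{-2}\,dt=34s.$$

The indices with $\sigma_j<4s$ form a final segment. On it, $\sum a_j\le4s$ and $r_j(z')\le5s$. Moreover, for $t\in(r_{j+1}(z'),r_j(z')]$,

$$a'_j/a_j\le4\sigma_j/\sigma_j'\le16s/t.$$

These indices contribute at most $4s+\int_0^{16s}\ln(16s/t)\,dt=20s$. □

Put $\psi=\Psi/\Lambda$, and define

$$\varphi(y)=\min_{z\ge0}\big\{\psi(z)+\|(y-z)^+\|\big\},\qquad y\in\mathbb R^K.\tag{11}$$

This function is nonnegative, nondecreasing and 1–Lipschitz, and it depends only on $y^+$. Since $\psi$ is nondecreasing, there is always a minimizer with $z\le y^+$. We use only such minimizers; for them, $(y-z)^+=y^+-z$.

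Call $y$ *admissible* if there is an index $j$ such that $y_j\ge\nu$, and either $j=K$ or $y_i<1$ for all $i\ge j$.

**Lemma 3.** *Let $\mathcal Y$ be a set of admissible points of diameter at most $\delta$, at each of which $\varphi$ is differentiable. Then every convex combination of the vectors $\nabla\varphi(y)$, $y\in\mathcal Y$, has norm at least $(1+\varepsilon)/\kappa$.*

*Proof.* For each $y\in\mathcal Y$, fix a minimizer $z$ in (11) and an optimal $p$ for $z$. Put $s=\|y^+-z\|$. Call $y$ *far* if $s\ge\nu/100$, and *near* otherwise.

*Far points.* Here $\nabla\varphi(y)=\xi:=(y^+-z)/s$, because the function $\psi(z)+\|(\cdot-z)^+\|$ touches $\varphi$ from above at $y$.

The point $z$ also minimizes the convex function $\Psi_p/\Lambda+\|(y-\cdot)^+\|$ on $\mathbb R^K_+$. Hence $\Psi_p(\zeta)/\Lambda\ge\psi(z)+\langle\xi,\zeta-z\rangle$ for all $\zeta\ge0$. With Lemma 2, this gives

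$$\psi(\zeta)\ge\psi(z)+\langle\xi,\zeta-z\rangle-\gamma\|\zeta-z\|\qquad(0\le\zeta\le2z).\tag{12}$$

Let $y'$ be another far point, with data $z',s',\xi'$, and assume $s\le s'$. Note that $\delta\le\gamma s'$. We prove two bounds on $1-\langle\xi,\xi'\rangle$.

For the first bound, take $\zeta=\min\{z,z'\}$. Then

$$0\le z-\zeta\le(y^+-z')^+\le s'\xi'+(y^+-y'^+)^+.$$

Since $\xi\ge0$, (12) yields

$$\psi(z')\ge\psi(\zeta)\ge\psi(z)-s'\langle\xi,\xi'\rangle-\delta-\gamma(s'+\delta).$$

On the other hand, $\psi(z')+s'=\varphi(y')\le\psi(z)+s+\delta$. Therefore

$$1-\langle\xi,\xi'\rangle\le s/s'+4\gamma.\tag{13}$$

For the second bound, put $\bar z=(z+z')/2$ and $\bar y=(y^++y'^+)/2$. We have $z,z'\le2\bar z$ and $\|z-z'\|\le3s'$. Apply Lemma 2 at $\bar z$, and use the convexity of the corresponding $\Psi_p$. This gives

$$2\psi(\bar z)\le\psi(z)+\psi(z')+3\gamma s'.$$

Moreover,

$$\varphi(y)+\varphi(y')-\delta\le2\varphi(\bar y)\le2\psi(\bar z)+\|s\xi+s'\xi'\|.$$

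Thus $s+s'-\|s\xi+s'\xi'\|\le4\gamma s'$. The left side is at least $s(1-\langle\xi,\xi'\rangle)/2$, so

$$1-\langle\xi,\xi'\rangle\le8\gamma s'/s.\tag{14}$$

Use (13) if $s/s'\le3\sqrt\gamma$, and (14) otherwise. In both cases $\langle\xi,\xi'\rangle\ge1-7\sqrt\gamma=1-\varepsilon$. Hence convex combinations of far gradients have norm at least $1-\varepsilon$.

*Near points.* Let $j$ be the index given by admissibility, so that $z_j\ge0.99\nu$. We claim that $p_j=1$. This is clear if $j=K$. Otherwise $a_i(z)<1$ for all $i\ge j$, so the corresponding terms of (8) are strictly increasing in $p_i\ge1$. Optimality forces these $p_i$ to equal 1.

Thus $m_i>0$ only for $i\le j$. If $m_i>0$ and $i<K$, we may multiply $p_i,\dots,p_{K-1}$ by a number slightly greater than 1 and remain in $\mathcal P$. Optimality then gives

$$r_i(z)-z_K=\sum_{l=i}^{K-1}a_l(z)\le\sum_{l=i}^{K-1}p_l\le H.$$

Consequently

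$$0.99\nu\le r_i(z)\le z_K+H\qquad\text{whenever }m_i>0.\tag{15}$$

Let $v_i(z)=(0,\dots,0,z_i,\dots,z_K)/r_i(z)$. By (11),

$$\varphi(y+w)\le\Psi_p((z+w)^+)/\Lambda+s,$$

with equality at $w=0$. By (9) and (15), the right side is differentiable at $w=0$. Therefore

$$\nabla\varphi(y)=\Lambda^{-1}\sum_im_iv_i(z).\tag{16}$$

Fix the minimizer $z^0$ of one near point. The minimizer $z$ of any near point satisfies $\|z-z^0\|\le0.03\nu$. For every term of (16) with $m_i>0$, it follows from (15) that

$$\|v_i(z)-v_i(z^0)\|\le\tfrac1{12},\qquad\max\{z_K^0,\nu/2\}\le r_i(z^0)\le z_K^0+H+\nu.$$

This range is covered by at most $\log_2(8H/\nu)\le2\ln h$ intervals of the form $[t,2t]$. Sort the terms into groups according to the interval containing $r_i(z^0)$.

For $i\le i'$ we have $\langle v_i(z^0),v_{i'}(z^0)\rangle=r_{i'}(z^0)/r_i(z^0)$. So two vectors $v_i(z)$, $v_{i'}(z')$ in the same group have inner product at least $\frac12-\frac16=\frac13$. All other inner products are nonnegative.

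A convex combination of near gradients has total weight $W/\Lambda$ on these vectors. By the Cauchy–Schwarz inequality, its norm is at least

$$\frac{W}{\Lambda\sqrt{6\ln h}}>\frac6\kappa.$$

*Conclusion.* If $\kappa\le6$, there are no near points, since $\varphi$ is 1–Lipschitz. The bound $1-\varepsilon$ then suffices. If $\kappa>6$, one of the two classes carries at least half the weight of a given convex combination. All gradients are nonnegative, so its norm is at least

$$\tfrac12\min\{1-\varepsilon,6/\kappa\}\ge\frac3{2\kappa}\ge\frac{1+\varepsilon}\kappa.\qquad\square$$

Put $\Omega_j=\{x\in\mathbb R^K:|x_i|<\nu/2\text{ for all }i\ge j\}$.

**Proposition 2.** *There is $f:\mathbb R^K\to\mathbb R$ such that:*

(i) *$\nabla f\ge0$, $\|\nabla f\|\le1+\varepsilon$, and $\nabla f$ is $(20/\delta)$–Lipschitz;*

(ii) *$\|\nabla f(x)\|\ge(1+\varepsilon)/\kappa$ whenever $x\ge-2\nu\mathbf 1$;*

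(iii) *on $\Omega_j$, $f$ depends only on $x_1,\dots,x_j$;*

(iv) *$f\ge-1$ everywhere, and $f\le H$ on $\Omega_{K-1}$.*

*Proof.* Let $\theta(t)=\min\{\varepsilon(t-\nu)^+,5\nu\}$, so that $\theta(t)=5\nu$ for $t\ge1/2$. Define a map $\Theta$ by

$$\Theta(x)_1=x_1+4\nu,\qquad\Theta(x)_j=x_j-\nu+\theta(x_{j-1})\quad(j\ge2).$$

Since $\Theta-I$ is $\varepsilon$–Lipschitz, $\Theta$ is a bi–Lipschitz bijection. Put $g=\varphi\circ\Theta$. Let $f=g_t$ be given by (5), with $\lambda=3/2$ and $t=\delta/20$. In (5) we then have $\|v+w\|<\delta/4$.

Formula (5) is monotone in $g$ and commutes with translations and with adding constants. It therefore preserves monotonicity and Lipschitz constants. With Lemma 1, this proves (i).

If $x_i<\nu$ for all $i\ge j$, then $\Theta(x)_i<0$ for all $i>j$. On this set $g$ depends only on $x_1,\dots,x_j$. For $j=K-1$, (10) also gives $g\le2H/\Lambda$ there. Together with (5) and $|f-g|\le1$, this proves (iii) and (iv).

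For (ii), we first check that $\Theta(x)$ is admissible whenever $x\ge-3\nu\mathbf 1$. If $x_K\ge1/2$, take $j=K$. Otherwise, let $j$ be the first index such that $x_i<1/2$ for all $i\ge j$. Then $\Theta(x)_j=x_j+4\nu\ge\nu$, and $\Theta(x)_i<\frac12+4\nu<1$ for $i\ge j$.

Now fix $x\ge-2\nu\mathbf 1$ and put $U=B_{\delta/3}(x)$. The set $\Theta(U)$ consists of admissible points and has diameter at most $\delta$. Almost everywhere,

$$\nabla g=\Theta'^{\,T}(\nabla\varphi\circ\Theta)\ge\nabla\varphi\circ\Theta\ge0.$$

By Lemma 3 and separation, there is a unit vector $\xi$ with $\langle\nabla g,\xi\rangle\ge(1+\varepsilon)/\kappa$ almost everywhere in $U$. Thus

$$g(x'+\tau\xi)\ge g(x')+\tau(1+\varepsilon)/\kappa$$

whenever $\tau\ge0$ and both points lie in $U$. By (5), the same inequality holds for $f$ at $x$ for small $\tau$. This proves (ii). □

*Proof of Theorem 3.* Put $M=\kappa/(1+\varepsilon)$.

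In setting (a), let $F_0=3H-f$ and $d=1+\varepsilon$. Then $S(v)=\{x\ge0:F_0(x)\le v\}$. The flow of $\nabla f/\|\nabla f\|$ stays in the orthant and decreases $F_0$ at a rate of at least $1/M$. This proves $(\mathcal H2)$.

In setting (b), let $F_0=3H-f+Q$ and $d=2+\varepsilon$, where

$$Q(x)=\int_0^{\|(-\nu\mathbf 1-x)^+\|}\min\{1,t/\nu\}\,dt.$$

The function $Q$ is a Moreau envelope of the distance to a convex set. Its gradient is $(1/\nu)$–Lipschitz and nonpositive. This gradient has norm at most 1, with equality if some $x_i<-2\nu$. Since $\nabla f\ge0$, we get $\|\nabla F_0\|\ge1/M$ everywhere. Following the normalized gradient in either direction proves $(\mathcal H2)$.

In both settings, $Md$ satisfies the required bound, and $(\mathcal H3)$ holds with $\rho$ depending only on $\kappa$. On $\Omega_j$, the function $F_0$ depends only on the first $j$ coordinates. Moreover,

$$2H\le F_0(0)<4H,\qquad F_0\ge2H\quad\text{on }\Omega_{K-1}.\tag{17}$$

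Since $H=o(h)$, the Kantorovich number is at most $h$ for large $h$.

We now hide the coordinates, as in the chain arguments of [9, 3]. Let $\pi:\{1,\dots,K\}\to\{1,\dots,n\}$ be a uniformly random injection, and put

$$F_\pi(x)=F_0(x_{\pi(1)},\dots,x_{\pi(K)}).$$

All these functions satisfy the assumptions with the same constants and the same value $R(x_0)$. Put $\varrho=bR(x_0)$ and fix a deterministic method.

Call its $j$–th query *blind* if both named points satisfy $|x_{\pi(i)}|<\nu/2$ for all $i\ge j$. The whole box then lies in an open set on which $F_\pi$ is determined by $\pi(1),\dots,\pi(j)$. By induction, if the first $j-1$ queries are blind, the $j$–th query is a function of $\pi(1),\dots,\pi(j-1)$.

Its two points have at most $8\varrho^2/\nu^2$ coordinates of absolute value at least $\nu/2$. Given $\pi(1),\dots,\pi(j-1)$, each later value of $\pi$ is uniform on at least $n-K$ indices. So the probability that one of the first $K-1$ queries is not blind is at most

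$$\frac{8K^2\varrho^2}{\nu^2(n-K)},$$

which is at most $1/2$ for large $n$. For a randomized method, averaging gives a fixed $\pi$ with the same bound.

By (17), all points named in blind queries with $j\le K-1$ have $R(x)>R(x_0)/2$. Finally, $K-1\ge he^{-2W}$, and $2W$ is an absolute constant times $\kappa(\kappa-1)^{-2}\sqrt{\ln h}$. □

Let $N(\kappa,h)$ be the least worst case expected number of queries needed to halve the residual. The worst case is over all problems in Euclidean spaces of any dimensions which satisfy $(\mathcal H1)$–$(\mathcal H3)$ for the mean value differences, with $Md\le\kappa$ and Kantorovich number at most $h$. Methods are randomized and stay in $B_{bR(x_0)}(x_0)$, for any fixed $b\ge18$. Theorems 1 and 3 give the following.

**Corollary 1.** *For $\kappa>1$ and $h\ge h_0(\kappa)$, the number $N=N(\kappa,h)$ satisfies* (3). *In particular, for $\kappa\ge2$, the quantity $\ln(h/N)$ lies between two absolute positive multiples of $\sqrt{\ln h}/\kappa$.*

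**Application 1.** Consider the constraint system $F(x)\in\mathcal C$, $x\in\mathcal D$, with closed convex sets $\mathcal C$ and $\mathcal D$ in Hilbert spaces. It has the form (1), with $G(x)=-\mathcal C$ on $\mathcal D$ and $G(x)=\emptyset$ elsewhere. All subproblems of Section 3 are then convex programs.

Assume $(\mathcal H1)$–$(\mathcal H3)$. If $Md<1$, Theorem 2 halves the infeasibility in $O((1-Md)^{-2})$ evaluations, whatever the value of $h$. If only $Md\le\kappa$ is known, for some $\kappa>1$, then $o(h)$ expected evaluations suffice. In that case no method of the above kind guarantees $O(h^\alpha)$, uniformly in the dimension, for any $\alpha<1$.

**Remark 1.** The inverse $S$ is multivalued in the examples of Theorem 3. We claim no lower bound when the solution is locally unique, as is presumed in [1]. We also leave open the case $Md=1$, the case $Md<1$ with nonconvex $G$, and the lower bound for equations with $1<\kappa\le2$. Theorem 1 is proved only for randomized methods. The constants are not optimized, and the gain over $O(h)$ is asymptotic.
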